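\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Learning large gradient flows at any sampling step]{Globally convergent learning of large gradient flows at any sampling step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a differential equation to widely spaced snapshots is a nonconvex problem, and error bounds for it usually assume that training has succeeded. We give a training rule for gradient flows that converges from every initialization, for every sampling step. It applies to analytic potentials that are linear in the trained weights, and it uses one forward solve per iteration and no co-state. For $d$ locally interacting variables the rate does not depend on $d$. A well-conditioned model is recovered to accuracy $\varepsilon$ from $O(\log(d/\varepsilon))$ exact snapshot pairs, and at the optimal statistical rate from noisy ones. Without any conditioning assumption, the number of pairs needed for a given error per coordinate depends on neither the dimension nor the network width. A sparse graph containing the interactions can be found from $O(\log d)$ pairs in polynomial time. In the same setting, the least-squares loss can have $2^{d/2}$ local minima.
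\end{abstract}

\maketitle

\section{Introduction}

A dissipative system is often known only through states recorded a fixed time apart. This work concerns the computation of the potential $f$ of a gradient flow $\dot x=-\nabla f(x)$ in $\Rb^d$ from such records, when neither the time step $\Delta t$ nor the dimension $d$ is small.

{\bf Optimal control neural networks.}
Tian, Ganapathysubramanian and Liu \cite{TGL} represent $f$ by a network $G(\cdot,\theta)$. Their method, OCN, runs gradient descent on the squared distance $J(\theta)$ between simulated and observed states. As for neural ODEs \cite{CRBD}, the gradient comes from a backward co-state equation. For sufficiently small $\Delta t$ they prove that the iterates satisfy, at the data points $x_i$,
\begin{equation}\label{ocn}
\|\nabla f(x_i)-\nabla G(x_i,\theta_k)\|\le C\Big(\frac{\sqrt{J(\theta_k)}}{\Delta t}+\Delta t\Big).
\end{equation}
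Their experiments favor OCN over sparse regression \cite{BPK} when the step is large. They end by asking whether more structure gives better bounds, whether the coupled control system can be handled more efficiently, and whether very large systems can be learned.

{\bf The difficulty of large steps.}
The estimate \eqref{ocn} is useful only if training makes $J(\theta_k)$ small. For small steps the flow map is almost linear in the vector field, so fitting is almost a regression problem. For large steps this is lost. We show in Section \ref{sec:ls} that gradient descent on $J$ can then fail with probability exponentially close to one, even for strongly convex quadratic potentials and unlimited exact data.

In this paper we show that a different update succeeds at every step size. Write $\Phi$ for the observed flow map. The construction has three steps.
\begin{enumerate}
\item The true vector field $X$ satisfies $X\circ\Phi=D\Phi\,X$. This relation is linear in $X$ and can be tested on snapshots after an integration by parts. It cannot determine $X$, since every field commuting with $X$ satisfies it too.
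\item The gradient structure handles the remaining directions. Suppose the model potential is $f+u$ and $\nabla u$ commutes with $\nabla f$. Then the predicted state is obtained from the observed one by following the gradient flow of $u$, so $u$ is lower at the prediction than at the observation. Consequently, lowering the model energy of the observation and raising that of the prediction moves the weights toward the truth.
\item We add the two updates. We prove that their sum points toward the true parameter on the whole control set, with a margin independent of $d$. This requires an estimate, uniform in $d$, showing that a field which nearly commutes with $\Phi$ nearly commutes with $X$. It follows from the symmetry of the Hessian at one critical point, which need not be stable, nondegenerate or close to the data.
\end{enumerate}

For analytic potentials with local interactions and any fixed $\Delta t>0$, the results are as follows.
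\begin{itemize}
\item The rule converges exponentially from every initialization. It recovers $\nabla f$ to accuracy $\varepsilon$ from $O(\log(d/\varepsilon))$ snapshot pairs (Theorem \ref{thm:exact}). Both terms of \eqref{ocn} are thus removed, and no co-state is solved.
\item For overparameterized networks, any prescribed error per coordinate is reached after a number of iterations independent of dimension and width (Theorem \ref{thm:wide}).
\item With noisy observations the rule attains the optimal rate (Theorem \ref{thm:noise}).
\item The interaction graph need not be known in advance (Theorem \ref{thm:graph}).
\end{itemize}
To our knowledge this is the first global convergence theorem for training a nonlinear differential equation on snapshots with an arbitrary step and dimension-independent constants. Two restrictions should be kept in mind. Only weights entering the potential linearly are trained. The constants come in part from a compactness argument, and we do not bound their growth in $\Delta t$.

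\subsection{Further related works}
Error bounds for multistep discovery methods \cite{KD} and for nonparametric estimation \cite{Sch} contain a power of $\Delta t$. Over H\"older classes this term cannot be removed \cite[Theorem 3.6]{SS}. Whether a flow map determines its generator is a question about the logarithm of the Koopman operator \cite{MG,ZYMGY}, or about embedding a map in a flow \cite{Zh}. Our use of Taylor coefficients at an equilibrium comes from that theory. What we add to it is uniformity in the dimension.

{\bf Training of neural ODEs.}
The loss landscape is known to deteriorate with the horizon \cite{RTUSA}. Multiple shooting \cite{TJ} and homotopy methods \cite{KKPJ} help in practice, but shortening the shooting intervals brings no new data inside a sampling step. Convergence has been proved for classes of linear systems \cite{HMR,OTS}. Replacing a nonconvex loss by a monotone vector field is an established idea for generalized linear models \cite{JN}.

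{\bf Commutation relations and contrastive rules.}
The relation in step (1) is Julia's equation, used for scalar ODE recovery in \cite{AACGM}. Removing derivatives by integration by parts is familiar from score matching \cite{Hy}. The update in step (2) has the form of contrastive Hebbian learning \cite{Mo,SB}, which compares equilibria. For transient dynamics see \cite{SFCLB}.

{\bf Large systems.}
Sample sizes logarithmic in the dimension are known for finely sampled linear stochastic networks \cite{BIM}, and for quantum Hamiltonians evolved for less than a threshold time \cite{HKT}. The closest result at long times is \cite{CCH}. There a linear conservation law identifies a quantum Hamiltonian, drawn from a random ensemble, up to scale and sign. Our results hold for every member of the model class, and step (2) resolves the scale together with all other commuting directions.

Section \ref{sec:method} describes the rule and Section \ref{sec:error} states the convergence results. Section \ref{sec:graph} treats unknown graphs. Section \ref{sec:ex} gives examples and counterexamples, and Section \ref{sec:disc} a discussion. The proofs are in the appendices.

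\section{Method}\label{sec:method}

\subsection{Problem setup}
Fix any $\tau=\Delta t>0$, and let $\Phi$ be the time-$\tau$ map of $\dot x=-\nabla f(x)$. The data are independent pairs
\[
(x,y),\qquad x\ \text{uniform on }[-1,1]^d,\qquad y=\Phi(x).
\]
These correspond to the two-point batches recommended in \cite{TGL}. Noise is added in Section \ref{sec:error}. We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and for the operator norm of linear maps.

\subsection{Neural network approximation}
The coordinates are the vertices of a graph $\Gamma$. Let $S_v^r$ be the ball of radius $r$ about $v$, and $S_v=S_v^1$. We assume $|S_v|\le\nu$ with $\nu\ge2$, so that $|S_v^r|\le\nu^r$. The model is
\begin{equation}\label{model}
G(x,\theta)=\theta\cdot\psi(x)=\sum_{v=1}^d\theta_v\cdot\psi_v(x),\qquad\theta_v\in\Rb^q,
\end{equation}
where $\psi_v$ depends only on the coordinates in $S_v$. For example, $\psi_v$ may be the last hidden layer of a network of width $q$. A system of fixed dimension with no locality is covered by the complete graph.

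The control set $\cA\subset\Rb^{dq}$ is closed and convex, and $f=G(\cdot,\theta^*)$ for some $\theta^*\in\cA$. Known terms of the potential are included by fixing their weights in $\cA$. We put $X_\theta=-\nabla G(\cdot,\theta)$, and denote its time-$\tau$ map by $\Phi_\theta$. The population version of the OCN loss is
\begin{equation}\label{loss}
J(\theta)=\Eb\|\Phi_\theta(x)-\Phi(x)\|^2 .
\end{equation}

\subsection{The commutation relation in weak form}
Choose integers $r\ge m\ge1$. Let $I_i^m$ be the set of multi-indices $\alpha$ supported in $S_i^m$ with $|\alpha|\le m$. For $\alpha\in I_i^m$ define the test function
\[
h_{i\alpha}(x)=x^\alpha\prod_{j\in S_i^r}\tfrac32(1-x_j^2).
\]
Define a sparse matrix $A(x,y)$ by its action on $\theta\in\Rb^{dq}$:
\begin{equation}\label{A}
\big(A(x,y)\theta\big)_{i\alpha}=h_{i\alpha}(x)\,X_{\theta,i}(y)+y_i\sum_{j\in S_i^r}\partial_j\big(h_{i\alpha}X_{\theta,j}\big)(x).
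\end{equation}
Its expectation tests the $i$th component of $X_\theta\circ\Phi-D\Phi\,X_\theta$ against $h_{i\alpha}$, omitting derivatives in distant coordinates.

\subsection{The training rule}
Choose a weight $\Lambda>0$, learning rates $\eta_k>0$ and any $\theta_0\in\cA$. Iteration $k$ consists of three steps.
\begin{enumerate}
\item[Step 1.] Take two fresh pairs $(x,y)$ and $(x',y')$, and compute $\hat y=\Phi_{\theta_k}(x)$.
\item[Step 2.] Form
\begin{equation}\label{g}
g_k=\psi(y)-\psi(\hat y)+\Lambda\,A(x',y')^\top\big(A(x,y)-A(x,\hat y)\big)\theta_k .
\end{equation}
\item[Step 3.] Set $\theta_{k+1}=\Pi_\cA(\theta_k-\eta_kg_k)$, where $\Pi_\cA$ is the Euclidean projection.
\end{enumerate}
For fixed $\nu,m,r$, forming $g_k$ takes one forward solve, $O(d)$ evaluations of the maps $\psi_v$ and their first two derivatives, and $O(dq)$ other operations. The trajectory need not be stored.

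\section{Error analysis}\label{sec:error}

Let $1\le R_0\le R$, $B_0=[-R_0,R_0]^d$ and $B=[-R,R]^d$. We measure the error by
\[
\cE(\theta)=\sum_{i=1}^d\ \sup_{x\in B}|\partial_if(x)-\partial_iG(x,\theta)|^2 .
\]
This is a uniform error on a box which may be larger than the sampled one.

{\bf Assumption 1.} There are $M\ge1$ and $0<\rho\le1$ with the following properties. Each $\psi_v$ extends holomorphically, with $\|\psi_v\|\le M$, to the set where every coordinate is at distance less than $\rho$ from $[-R,R]$. Also $\|\theta_v\|\le M$ for all $\theta\in\cA$ and all $v$.

{\bf Assumption 2.} For $\theta\in\cA$, trajectories of $X_\theta$ starting in $B_0$ stay in $B$ up to time $\tau$. The potential $f$ has a critical point $x^*\in B_0$.

The point $x^*$ is not known to the algorithm. If $B$ is forward invariant for all the models, Assumption 2 holds with $B_0=B$, since a minimizer of $f$ over $B$ is then critical. We call $\nu,M,\rho,R_0,R,\tau$ the \emph{structural constants}. They include neither $d$ nor $q$.

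{\bf Assumption 3.} There is $\lambda>0$ such that $\cE(\theta)\ge\lambda\|\theta-\theta^*\|^2$ for $\theta\in\cA$.

This concerns the features only and does not involve the dynamics. Such a condition is needed to recover $\theta^*$ stably even when velocities are observed.

\begin{theorem}\label{thm:exact}
Let Assumptions 1--3 hold. There are $m,r,\Lambda,\eta,c,C>0$, depending only on $\lambda$ and the structural constants, such that the rule with $\eta_k=\eta$ satisfies
\[
\Eb\|\theta_k-\theta^*\|^2\le e^{-ck}\|\theta_0-\theta^*\|^2\qquad\text{for every }\theta_0\in\cA .
\]
In particular, if $\varepsilon,\beta\in(0,1/2)$ and $k\ge C\log(d/(\varepsilon\beta))$, then with probability at least $1-\beta$,
\[
\sup_{x\in B}\|\nabla f(x)-\nabla G(x,\theta_k)\|\le\varepsilon\qquad\text{and}\qquad J(\theta_k)\le\varepsilon^2 .
\]
\end{theorem}

Wide networks are badly conditioned, so the next result drops Assumption 3.

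\begin{theorem}\label{thm:wide}
Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There are $m,r,\Lambda,\eta,K$, depending only on $\varepsilon$ and the structural constants, such that for every $\theta_0\in\cA$ the rule with $\eta_k=\eta$ satisfies
\[
\frac1d\,\Eb\,\cE(\bar\theta)\le\varepsilon,\qquad\text{where }\ \bar\theta=\frac1K\sum_{k=0}^{K-1}\theta_k .
\]
\end{theorem}

Now suppose that $y=\Phi(x)+\sigma\xi$, where $0<\sigma\le1$ and $\xi$ is an independent standard Gaussian vector.

{\bf Assumption 4.} There are $C^2$ maps $\tilde\psi_v:\Rb^{S_v}\to\Rb^q$ such that $\Eb\,\tilde\psi_v(z+\sigma\xi)=\psi_v(z)$ for $z\in[-R,R]^{S_v}$. Their first and second partial derivatives have norm at most $Me^{\|z\|}$.

Such maps are explicit for polynomial and trigonometric features: $z^2$ is replaced by $z^2-\sigma^2$, and $\sin(w\cdot z)$ by $e^{\sigma^2\|w\|^2/2}\sin(w\cdot z)$. In \eqref{A} and \eqref{g} we use $\tilde\psi$ in place of $\psi$ wherever the argument is a measured point $y$ or $y'$.

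\begin{theorem}\label{thm:noise}
Under Assumptions 1, 2 and 4, Theorem \ref{thm:wide} holds for noisy data. If Assumption 3 also holds, there are $m,r,\Lambda,k_0,c,C$, depending only on $\lambda$ and the structural constants, such that the rule with $\eta_k=2/(c(k+k_0))$ satisfies
\[
\frac1d\,\Eb\|\theta_k-\theta^*\|^2\le C\Big(\frac{\sigma^2}{k}+\frac1{k^2}\Big)\qquad\text{for all }k\ge1\text{ and }\theta_0\in\cA .
\]
\end{theorem}

The rate $\sigma^2/k$ cannot be improved; see Section \ref{sec:sharp}. All three theorems rest on one inequality. Let $\bar g(\theta)$ be the expectation of \eqref{g} given $\theta_k=\theta$.

\begin{proposition}\label{prop:key}
Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There are $m,r,\Lambda,c>0$, depending only on $\varepsilon$ and the structural constants, such that
\[
\bar g(\theta)\cdot(\theta-\theta^*)\ge c\big(\cE(\theta)-\varepsilon\|\theta-\theta^*\|^2\big)\qquad\text{for all }\theta\in\cA .
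\]
\end{proposition}

The proposition is proved in Appendices \ref{app:pre} and \ref{app:key}, and the theorems in Appendix \ref{app:thm}.

\begin{remark}\label{rem:err}
In Theorem \ref{thm:exact}, allow arbitrary errors of size at most $\epsilon_0\le\rho/2$ in each coordinate of $y$, $y'$ and $\hat y$. Then the bound on $\Eb\|\theta_k-\theta^*\|^2$ holds with an additional term $C\epsilon_0^2d$. This covers an inexact ODE solver, and data from a system slightly outside the model class. The proof is included in Appendix \ref{app:thm}.
\end{remark}

\section{Unknown interaction graphs}\label{sec:graph}

The rule only needs a graph of bounded degree that contains the interactions. Such a graph can be computed from the data, although after time $\tau$ each coordinate may depend on all the others.

\begin{theorem}\label{thm:graph}
Let $f$ be of the form \eqref{model} and satisfy Assumptions 1 and 2, with $\Gamma$ and $\psi$ unknown. Let $0\le\sigma\le1$, $\gamma>0$ and $\beta\in(0,1/2)$. There are an algorithm and a constant $C$, depending only on $\gamma$ and the structural constants, with the following property. From $C\log(d/\beta)$ pairs with noise level $\sigma$, in at most $Cd^C\log(1/\beta)$ operations, the algorithm returns a graph which, with probability at least $1-\beta$, has maximum degree at most $C$ and contains every pair $i\ne j$ with
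\[
\sup_B|\partial_i\partial_jf|\ge\gamma .
\]
\end{theorem}

The algorithm thresholds low-degree Legendre coefficients of the flow map, and then takes a bounded power of the resulting graph. The details are in Appendix \ref{app:graph}.

\section{Examples}\label{sec:ex}

\subsection{Networks and lattice models}
Consider first
\[
G(x,\theta)=\frac12\|x\|^2+\sum_{v=1}^d\frac1{\sqrt q}\sum_{a=1}^q\theta_{va}\tanh(w_{va}\cdot x+w^0_{va}),\qquad\|\theta_v\|\le\bar\theta_0,
\]
with fixed inner weights $w_{va}$ supported in $S_v$ and of $\ell^1$ norm at most $\bar w$. Assumption 1 holds with $\rho=\min\{1,\pi/(4\bar w)\}$ and $M$ independent of $q$. The box with $R=\max\{1,\nu\bar\theta_0\bar w\}$ is forward invariant. So Theorem \ref{thm:wide} applies at every width.

The method of lines for a heterogeneous Allen--Cahn equation gives
\[
G=\sum_v(a_vx_v^4-b_vx_v^2)+\sum_{\{v,w\}\in\Gamma}c_{vw}(x_v-x_w)^2,
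\]
with unknown $a_v\in[a_0,1]$ and $b_v,c_{vw}\in[0,1]$, where $a_0>0$. The box $B$ is forward invariant when $R^2\ge1/(2a_0)$. Each $\partial_iG$ is a cubic in at most $\nu$ variables whose coefficients determine $a_i$, $b_i$ and the $c_{iw}$. Equivalence of norms on such cubics gives Assumption 3, with $\lambda$ depending only on $\nu$. Thus Theorems \ref{thm:exact} and \ref{thm:noise} apply on domains of any size. If $\Gamma$ is unknown and the nonzero couplings are bounded below, one applies Theorem \ref{thm:graph} first and trains on its output with fresh data.

\subsection{Failure of least squares}\label{sec:ls}
Let $d$ be even and take $d/2$ uncoupled copies of
\[
G(x_1,x_2,t)=\tfrac12x_1^2+4t\,x_1x_2+8x_2^2-x_1,\qquad |t|\le\tfrac34 .
\]
Each copy has its own parameter $t$, with true value $1/2$. These potentials are strongly convex, and Assumptions 1--3 hold with $R_0=2$ and $R=8$.

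\begin{proposition}
For all sufficiently large $\tau$, independently of $d$, the loss \eqref{loss} has at least $2^{d/2}$ strict local minima. Projected gradient descent on $J$, with a sufficiently small learning rate and a uniformly random initialization, converges to $\theta^*$ with probability at most $(2/3)^{d/2}$. Its expected loss stays above $d/120$.
\end{proposition}

\begin{proof}
The equilibrium of one copy is $p(t)=(1,-t/4)/(1-t^2)$. As $\tau\to\infty$, the loss $J_\tau(t)$ of that copy converges in $C^1$ to $J_\infty(t)=\|p(t)-p(1/2)\|^2$. Direct computation gives
\[
J_\infty'(-\tfrac12)<0,\qquad J_\infty'(-\tfrac14)=\tfrac{548}{3375}>0,\qquad J_\infty\ge(\tfrac7{30})^2>\tfrac1{20}\ \text{ on }[-\tfrac34,-\tfrac14].
\]
For large $\tau$ the same signs hold for $J_\tau'$, and $J_\tau>1/20$ on that interval. Since $J_\tau$ is analytic, it has a strict local minimum in $(-1/2,-1/4)$, besides the one at $1/2$. For small $\eta$ the map $t\mapsto t-\eta J'_\tau(t)$ is increasing and moves $-1/4$ to the left. Hence projected descent never leaves $[-3/4,-1/4]$. Each copy starts there independently with probability $1/3$.
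\end{proof}

\subsection{Sharpness}\label{sec:sharp}
The critical point in Assumption 2 is needed. The scalar gradient flows $\dot x=a+b\cos x$ with $a>0$ and $a^2-b^2=(2\pi/\tau)^2$ all have the time-$\tau$ map $x\mapsto x+2\pi$; compare \cite{SS}. The gradient structure is also needed, since planar rotations whose speeds differ by $2\pi/\tau$ have the same map.

For the noise rate, take $G=\sum_v\theta_vx_v^2/2$ with $\theta_v\in[1/2,1]$. One pair carries Fisher information at most $\tau^2e^{-\tau}/(3\sigma^2)$ about $\theta_v$. The van Trees inequality \cite{GL} bounds the Bayes risk below by the reciprocal of the sum of the information in the data and in the prior. With independent cosine-squared priors, it shows that any estimator from $n$ pairs satisfies
\[
\sup_{\theta^*}\frac1d\,\Eb\|\hat\theta-\theta^*\|^2\ge\Big(\frac{n\tau^2e^{-\tau}}{3\sigma^2}+16\pi^2\Big)^{-1}.
\]
So the rate in Theorem \ref{thm:noise} is optimal, and its constant must grow at least exponentially with $\tau$.

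\section{Discussion}\label{sec:disc}

For analytic gradient flows, a long sampling step does not prevent globally convergent training, and local interactions make the rate independent of the size of the system. The spurious minima of Section \ref{sec:ls} belong to the least-squares loss and are avoided by changing the update.

Several questions remain. The main one is the true growth of the constants with $\tau$. Our proof gives no practical values for $m$, $r$ and $\Lambda$, and we have not tested the rule numerically. The rule uses the known law of the initial states, and it does not train hidden layers. For discretized PDEs the results are uniform in the size of the domain at a fixed mesh width, but not under mesh refinement.

\appendix

\section{Preliminary estimates}\label{app:pre}

Constants depend only on the structural constants and on the parameters indicated. Fix $\theta\in\cA$ and put
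\begin{gather*}
\zeta=\theta-\theta^*,\qquad u=\zeta\cdot\psi,\qquad X=X_{\theta^*},\qquad Z=X_\zeta=-\nabla u,\\
W=DZ\,X-DX\,Z,\qquad Q=Z\circ\Phi-D\Phi\,Z .
\end{gather*}
Thus $W$ is the commutator of $X$ and $Z$, while $Q$ measures the failure of $Z$ to commute with $\Phi$.

Let $U\subset\Cb$ be the closed $\rho/2$-neighborhood of $[-R,R]$. For any $\vartheta\in\Rb^{dq}$, the component $X_{\vartheta,j}$ depends only on the coordinates in $S_j^2$. By Cauchy's estimates, its partial derivatives of order $n\ge0$ are bounded on $U^d$ by $C_n\max_{v\in S_j}\|\vartheta_v\|$. Hence for $\vartheta\in\cA$ the symmetric matrix $DX_\vartheta$ has absolute row sums at most a structural constant $L$ on $U^d$. Its $\ell^1$, $\ell^2$ and $\ell^\infty$ operator norms are then at most $L$.

Let $b=\rho e^{-L\tau}/4$, and let $\Omega\subset\Cb$ be the closed $b$-neighborhood of $[-R_0,R_0]$. By Gronwall's inequality in $\ell^\infty$, a complex trajectory starting at distance less than $2b$ from a point of $B_0$ stays within $\rho/2$ of the real trajectory up to time $\tau$. So the flows are holomorphic near $\Omega^d$ and take values in $U^d$. The matrices $D\Phi$ and $(D\Phi)^{-1}$ have norm at most $e^{L\tau}$ on $\Omega^d$, in each of the three operator norms.

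\subsection{Locality}
Let $\omega=\nu^{-2}$. With the convention $\omega^\infty=0$, define
\[
|\xi|_i=\max_j\omega^{\dist(i,j)}|\xi_j|,\qquad a_i=\max_v\omega^{\dist(i,v)}\|\zeta_v\| .
\]
Since $|S_v^n|\le\nu^n$,
\begin{equation}\label{suma}
\sum_ia_i^2\le\|\zeta\|^2\sum_{n\ge0}\nu^{-3n}\le2\|\zeta\|^2 .
\end{equation}
Let $\Sigma$ be $U$ or $\Omega$, and write $\|F\|_\Sigma=\sup_{\Sigma^d}|F|$. A function $F$, holomorphic near $\Sigma^d$, \emph{has size $a$ at $i$} if $|F|\le a$ and $|DF\,\xi|\le a|\xi|_i$ on $\Sigma^d$ for all $\xi\in\Cb^d$.

The next lemma is a classical analogue of the Lieb--Robinson bound \cite{LR}.

\begin{lemma}\label{lem:local}
On $U^d$, the functions $Z_i$ and $W_i$ have size $Ca_i$ at $i$. On $\Omega^d$, the function $\Phi_i$ has size $C$ at $i$, and $Z_i\circ\Phi$, $Q_i$ and $\Phi_{\theta,i}-\Phi_i$ have size $Ca_i$ at $i$.
\end{lemma}

\begin{proof}
The first claim holds because $Z_i$ and $W_i$ are linear in $\zeta$ and involve only weights and coordinates in $S_i^4$.

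Let $|\cdot|_i'$ be defined like $|\cdot|_i$, with $\omega^2$ in place of $\omega$. For $s\in[0,1]$ the field $Y=X+sZ$ has its parameter in $\cA$. By locality, $DY$ is bounded for both seminorms, and
\[
|Z|_i\le Ca_i,\qquad|DZ\,\xi|_i'\le Ca_i|\xi|_i,\qquad|D^2Y[\xi,\xi']|_i'\le C|\xi|_i|\xi'|_i .
\]
Let $\phi$ be the flow of $Y$. The four quantities $D\phi\,\xi$, $\partial_s\phi$, $D^2\phi[\xi,\xi']$ and $\partial_sD\phi\,\xi$ solve linear equations with matrix $DY$ and respective sources
\[
0,\qquad Z,\qquad D^2Y[D\phi\,\xi,D\phi\,\xi'],\qquad D^2Y[D\phi\,\xi,\partial_s\phi]+DZ\,D\phi\,\xi .
\]
Gronwall's inequality shows that up to time $\tau$ the matrix $D\phi$ is bounded for both seminorms, and that
\[
|\partial_s\phi|_i\le Ca_i,\qquad|D^2\phi[\xi,\xi']|_i'\le C|\xi|_i|\xi'|_i,\qquad|\partial_sD\phi\,\xi|_i'\le Ca_i|\xi|_i .
\]
The $i$th component has weight one in both seminorms. The claims follow by integration in $s$, the chain rule, and the formula
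\[
DQ\,\xi=(DZ\circ\Phi)\,D\Phi\,\xi-D^2\Phi[Z,\xi]-D\Phi\,DZ\,\xi .\qedhere
\]
\end{proof}

\subsection{Jets and moments}
For scalar or vector-valued $F$, let $T_mF=(D^kF(x^*))_{0\le k\le m}$. Its norm is the Euclidean norm of the list of all entries of these tensors. Let $P(\varrho)$ be the closed polydisc of radius $\varrho\le1$ about $x^*$. If $F=\sum c_\alpha(z-x^*)^\alpha$ is holomorphic near $P(\varrho)$, then $\|D^kF(x^*)\|^2=\sum_{|\alpha|=k}k!\,\alpha!\,\|c_\alpha\|^2$. Parseval's identity on the torus therefore gives the dimension-free bound
\begin{equation}\label{pars}
\|T_mF\|\le m!\,\varrho^{-m}\sup_{P(\varrho)}\|F\| .
\end{equation}
Call a product probability measure on $[-1,1]^d$ \emph{admissible} if each marginal is either $\frac12dt$ or $\frac34(1-t^2)dt$.

\begin{lemma}\label{lem:comp}
For every $\delta>0$ there are $m$ and $C_\delta$ such that, if $F$ has size $a$ at $i$ on $\Sigma^d$ and $\mu$ is admissible, then
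\begin{align}
\|F\|_\Sigma&\le\delta a+C_\delta\|T_mF\|,\label{jet}\\
\|F\|_\Sigma&\le\delta a+C_\delta\max_{\alpha\in I_i^m}\Big|\int x^\alpha F\,d\mu\Big| .\label{mom}
\end{align}
\end{lemma}

\begin{proof}
We may take $a=1$. The function $F$ depends only on the connected component of $i$. List its vertices by increasing distance from $i$. The $n$th vertex has distance $\ell\le n-1$, and $n\le\nu^\ell$, so its weight $\omega^\ell$ is at most $n^{-2}$. Add dummy variables, with base point $0$ and uniform marginals. As $\Sigma$ is convex, $F$ becomes a function on the compact space $\Sigma^{\mathbb N}$ that is bounded by $1$ and $1$-Lipschitz for the metric $\max_nn^{-2}|z_n-z_n'|$. This description no longer involves the graph.

Suppose that one of the inequalities fails with $m=C_\delta=n$ for every $n$. We obtain functions $F_n$ with $\|F_n\|_\Sigma>\delta$, base points $p^n\in[-R_0,R_0]^{\mathbb N}$ and measures $\mu_n$. Along a subsequence, $F_n\to F$ uniformly by the Arzel\`a--Ascoli theorem, $p^n\to p$, and each marginal of $\mu_n$ is eventually constant. Thus $\mu_n$ converges weakly to a measure $\mu$ of full support in $[-1,1]^{\mathbb N}$. The limit $F$ is continuous, is holomorphic in any finite set of variables on the interior of $\Sigma$, and has $\|F\|_\Sigma\ge\delta$.

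If \eqref{jet} was violated, each fixed derivative of $F_n$ at $p^n$ is eventually at most $1/n$ in modulus. So all derivatives of $F$ vanish at $p$. By the identity theorem, $F$ vanishes at every point differing from $p$ in finitely many coordinates. These points are dense, so $F=0$, a contradiction.

If \eqref{mom} was violated, each fixed moment $\int x^\alpha F_n\,d\mu_n$ is eventually at most $1/n$ in modulus. Dummy variables only contribute factors of modulus at most one here. So $F$ is $\mu$-orthogonal to all polynomials and vanishes on $[-1,1]^{\mathbb N}$. Its derivatives at $0$ vanish, and again $F=0$.
\end{proof}

Put $\cL F=DF\,X$ for a scalar function $F$, and $\cL F=DF\,X-DX\,F$ for a vector field $F$.

\begin{lemma}\label{lem:jets}
In both cases $\cL$ induces an operator $\cL_0+\cN$ on $m$-jets at $x^*$. Here $\cL_0$ is symmetric and preserves the order of each tensor, $\cN$ strictly raises it, and $\|\cL_0\|+\|\cN\|\le C_m$. Moreover,
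\begin{equation}\label{WQ}
\|T_mW\|\le C_m\Big(\sum_i\|Q_i\|_\Omega^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiate $\cL F$ $k$ times at $x^*$. The term containing $D^{k+1}F$ vanishes because $X(x^*)=0$. At most $2^{k+1}$ terms remain. Up to sign and order of indices, each is a contraction over a single index of $D^lF(x^*)$ with $D^{k-l+2}f(x^*)$, for some $l\le k$.

The entries of the latter tensor are bounded, and vanish unless all indices lie within distance two of each other. Regard it as a matrix whose row is the contracted index and whose column is the list of other indices. Its absolute row and column sums are at most $C_m$, and hence so is its operator norm. This bounds every term. The terms with $l=k$ apply the symmetric matrix $\pm\nabla^2f(x^*)$ to one index. Their sum is a symmetric operator, which is $\cL_0$. The other terms form $\cN$.

Let $\phi_t$ be the flow of $X$, and $\phi_t^*F=(D\phi_t)^{-1}F\circ\phi_t$. Then $\partial_t\phi_t^*F=\phi_t^*\cL F=\cL\phi_t^*F$. Since $W=\cL Z$,
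\[
(D\Phi)^{-1}Q=\int_0^\tau\phi_t^*W\,dt,\qquad T_m\big((D\Phi)^{-1}Q\big)=\mathcal P\,T_mW,\qquad\mathcal P=\int_0^\tau e^{t\cL}dt .
\]
The operator $\mathcal P$ has norm at most $C_m$ and is block triangular. Its diagonal part $\mathcal P_0=\int_0^\tau e^{t\cL_0}dt$ is symmetric, with eigenvalues at least $\tau e^{-\tau\|\cL_0\|}$. Therefore
\[
\mathcal P^{-1}=\sum_{n=0}^m\big(\mathcal P_0^{-1}(\mathcal P_0-\mathcal P)\big)^n\mathcal P_0^{-1}
\]
has norm at most $C_m$. Now apply \eqref{pars} to $(D\Phi)^{-1}Q$ on $P(b)\subset\Omega^d$.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

Let $\bar A=\Eb A(x,\Phi(x))$ and $V=\Eb\big[A(x,\Phi(x))-A(x,\Phi_\theta(x))\big]\theta$. The two data pairs are independent, so
\begin{equation}\label{split}
\bar g(\theta)\cdot\zeta=\Eb\big[u(\Phi(x))-u(\Phi_\theta(x))\big]+\Lambda\,(\bar A\zeta)\cdot V .
\end{equation}
Write $w=\sup_B\|W\|$, and let $\cM$ be the vector with entries $\cM_{i\alpha}=\Eb[h_{i\alpha}Q_i]$, $\alpha\in I_i^m$.

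(i) \emph{The contrastive term.} We claim that for every $x\in B_0$,
\begin{equation}\label{contrast}
u(\Phi(x))-u(\Phi_\theta(x))\ge\frac\tau4e^{-4L\tau}\|Z(\Phi(x))\|^2-\frac{\tau^3}4e^{2L\tau}w^2 .
\end{equation}
For $s\in[0,1]$ let $z_s(t)$ be the trajectory of $Y=X+sZ$ from $x$. It stays in $B$ up to time $\tau$. Put $e(t)=\partial_sz_s(t)-tZ(z_s(t))$. Then $e(0)=0$ and
\[
\dot e=DY\,\partial_sz_s-t\,DZ\,Y=DY\,e-t\,(DZ\,Y-DY\,Z)=DY\,e-tW .
\]
So $\|e(\tau)\|\le\bar e:=\frac12\tau^2e^{L\tau}w$. Writing $z_s=z_s(\tau)$, we have shown
\[
\partial_sz_s=\tau Z(z_s)+e_s,\qquad\|e_s\|\le\bar e .
\]
Since $\nabla u=-Z$, it follows that
\[
u(z_0)-u(z_1)=\int_0^1Z(z_s)\cdot\big(\tau Z(z_s)+e_s\big)ds\ge\frac\tau2\int_0^1\|Z(z_s)\|^2ds-\frac{\bar e^2}{2\tau}.
\]
As $\|DZ\|\le2L$, the function $n(s)=\|Z(z_s)\|+\bar e/\tau$ satisfies $|n'|\le2L\tau n$ almost everywhere. Hence $\|Z(z_0)\|\le e^{2L\tau}n(s)$, which gives
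\[
\|Z(z_s)\|^2\ge\tfrac12e^{-4L\tau}\|Z(z_0)\|^2-\bar e^2/\tau^2 .
\]
Substituting this proves \eqref{contrast}.

(ii) \emph{The observed states control the error.} The backward flow of $X$ for time $\tau$ maps $P(be^{-L\tau})$ into $P(b)$. So $P(be^{-L\tau})\subset\Phi(\Omega^d)$. By Lemma \ref{lem:local}, \eqref{jet} and \eqref{pars}, for any $\delta>0$,
\[
\|Z_i\|_U\le\delta a_i+C_\delta\|Z_i\circ\Phi\|_\Omega .
\]
Apply \eqref{mom} to $Z_i\circ\Phi$, with the uniform measure and a tolerance small compared with $\delta/C_\delta$. By the Cauchy--Schwarz inequality,
\[
\|Z_i\|_U\le2\delta a_i+C_\delta'\big(\Eb\,Z_i(\Phi(x))^2\big)^{1/2}.
\]
Square, sum over $i$ and use \eqref{suma}. For $\delta$ small this gives $\cE(\theta)\le\frac\varepsilon3\|\zeta\|^2+C_\varepsilon\Eb\|Z(\Phi(x))\|^2$. Together with \eqref{contrast}, we obtain $c=c_\varepsilon>0$ and a structural constant $C_1$ such that
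\begin{equation}\label{first}
\Eb\big[u(\Phi(x))-u(\Phi_\theta(x))\big]\ge c\Big(\cE(\theta)-\frac\varepsilon3\|\zeta\|^2\Big)-C_1w^2 .
\end{equation}

(iii) \emph{The moments control the commutator.} Apply \eqref{jet} to each $W_i$ on $U^d$, and then \eqref{suma} and \eqref{WQ}. For any $\delta>0$,
\[
w^2\le\sum_i\|W_i\|_U^2\le\delta\|\zeta\|^2+C_\delta\sum_i\|Q_i\|_\Omega^2 .
\]
We have $\cM_{i\alpha}=\int x^\alpha Q_i\,d\mu_i$, where $\mu_i$ is the admissible measure whose nonuniform marginals are those in $S_i^r$. Apply \eqref{mom} to each $Q_i$, with a tolerance small compared with $(\delta/C_\delta)^{1/2}$. Choosing $\delta$ in terms of $c\varepsilon/C_1$, we find $m$ and $\Lambda$ such that
\begin{equation}\label{second}
C_1w^2\le\frac{c\varepsilon}3\|\zeta\|^2+\Lambda\|\cM\|^2\qquad\text{for every }r\ge m .
\end{equation}
Neither $m$ nor $\Lambda$ depends on $r$, because Lemma \ref{lem:comp} is uniform over admissible measures.

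(iv) \emph{The second term of the rule measures the moments.} For a vector field $Y$, let $Y^{>i}$ be $Y$ with its components in $S_i^r$ set to zero. The function $h_{i\alpha}$ vanishes on the faces $x_j=\pm1$, $j\in S_i^r$. For a smooth map $\Psi$ into $B$ and $Y=X_\vartheta$, integration by parts in \eqref{A} gives
\[
\Eb\big(A(x,\Psi(x))\vartheta\big)_{i\alpha}=\Eb\big[h_{i\alpha}(Y_i\circ\Psi-D\Psi_i\,Y)\big]+\Eb\big[h_{i\alpha}\,D\Psi_i\,Y^{>i}\big].
\]
Every vector field commutes with its own flow map. Thus $X_\theta\circ\Phi_\theta=D\Phi_\theta\,X_\theta$, and $X_\theta\circ\Phi-D\Phi\,X_\theta=Q$. It follows that $\bar A\zeta=\cM+e'$ and $V=\cM+e''$, where
\[
e'_{i\alpha}=\Eb\big[h_{i\alpha}\,D\Phi_i\,Z^{>i}\big],\qquad e''_{i\alpha}=\Eb\big[h_{i\alpha}\,D(\Phi_i-\Phi_{\theta,i})\,X_\theta^{>i}\big].
\]
Now $\Eb|h_{i\alpha}|\le1$ and $|I_i^m|\le C_m$. Lemma \ref{lem:local} gives
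\[
|\cM_{i\alpha}|\le Ca_i,\qquad|e''_{i\alpha}|\le C\omega^ra_i,\qquad|e'_{i\alpha}|^2\le C\sum_{j\notin S_i^r}\omega^{2\dist(i,j)}a_j^2 .
\]
For each $j$, the sum of $\omega^{2\dist(i,j)}$ over $i\notin S_j^r$ is at most $\sum_{n>r}\nu^{-3n}$. By \eqref{suma}, therefore, $\|\cM\|\le C_m\|\zeta\|$ and $\|e'\|+\|e''\|\le C_m\nu^{-r}\|\zeta\|$. Hence
\begin{equation}\label{third}
(\bar A\zeta)\cdot V\ge\|\cM\|^2-C_m\nu^{-r}\|\zeta\|^2 .
\end{equation}

Choose $r\ge m$ so large that $\Lambda C_m\nu^{-r}\le c\varepsilon/3$. Inserting \eqref{first}, \eqref{second} and \eqref{third} in \eqref{split} proves the proposition. \qed

\section{Proofs of Theorems \ref{thm:exact}, \ref{thm:wide} and \ref{thm:noise}}\label{app:thm}

Constants may now depend also on $m,r,\Lambda$. Exact data correspond to $\sigma=0$. We first show that, given $\theta_k=\theta$,
\begin{equation}\label{var}
\Eb\,g_k=\bar g(\theta),\qquad\Eb\|g_k\|^2\le C_0\big(\|\zeta\|^2+\sigma^2d\big),
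\end{equation}
where $\bar g$ is the mean for exact data.

Suppose $\sigma=0$. Lemma \ref{lem:local} and \eqref{suma} give $\|y-\hat y\|\le C\|\zeta\|$. The maps $y\mapsto\psi(y)$ and $y\mapsto A(x,y)\theta$ are Lipschitz on $B$ with constant $C$, by locality. The block of $A$ in row $(i,\alpha)$ and column $v$ has norm at most $C$, and vanishes when $\dist(i,v)>r+1$. So $\|A\|\le C$ and $\|g_k\|\le C\|\zeta\|$.

Suppose $\sigma>0$. A measured point $y$ enters \eqref{g} only through $y$, $\tilde\psi(y)$ and $D\tilde\psi(y)$, and it does so affinely. Given $x$, these are unbiased for $\Phi(x)$, $\psi(\Phi(x))$ and $D\psi(\Phi(x))$. By the derivative bounds in Assumption 4, their variances are at most $C\sigma^2$ per vertex. Hence $\tilde\psi(y)-\psi(\hat y)$ and $(A(x,y)-A(x,\hat y))\theta$ have second moments at most $C(\|\zeta\|^2+\sigma^2d)$. The matrix $A(x',y')$ is independent of them, has the same sparsity pattern as before, and its blocks have bounded second moments. This proves \eqref{var}.

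The rest is the usual stochastic approximation argument \cite{NJLS}. Put $E_k=\Eb\|\theta_k-\theta^*\|^2\le4M^2d$. The projection does not increase the distance to $\theta^*$, so
\begin{equation}\label{rec}
E_{k+1}\le E_k-2\eta_k\,\Eb\big[\bar g(\theta_k)\cdot(\theta_k-\theta^*)\big]+C_0\eta_k^2(E_k+\sigma^2d).
\end{equation}

\emph{Without Assumption 3.} Apply Proposition \ref{prop:key} with $\varepsilon/(12M^2)$ in place of $\varepsilon$, and sum \eqref{rec} over $k<K$. Since $\cE$ is convex,
\[
\frac1d\,\Eb\,\cE(\bar\theta)\le\frac\varepsilon3+\frac{2M^2}{c\eta K}+\frac{C_0(4M^2+1)\eta}{2c}.
\]
Choose $\eta$ small and then $K$ large. This proves Theorem \ref{thm:wide}, for exact and for noisy data.

\emph{With Assumption 3.} Proposition \ref{prop:key} with $\varepsilon=\lambda/2$ gives $\bar g(\theta)\cdot\zeta\ge c_0\|\zeta\|^2$ for some $c_0>0$. We may assume $C_0\ge c_0^2$.

The errors allowed in Remark \ref{rem:err} change $g_k$ by a vector $e$ with $\|e\|\le C\epsilon_0\sqrt d$, by the same local Lipschitz bounds. To include them, use $\|g_k+e\|^2\le2\|g_k\|^2+2\|e\|^2$ and $2\|e\|\|\zeta\|\le\frac{c_0}2\|\zeta\|^2+\frac2{c_0}\|e\|^2$. For $\eta_k\le c_0/(4C_0)$, the argument for \eqref{rec} then gives
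\[
E_{k+1}\le(1-c_0\eta_k)E_k+C\eta_k^2\sigma^2d+C\eta_k\epsilon_0^2d .
\]
For $\sigma=0$ and a constant learning rate, this yields the first claim of Theorem \ref{thm:exact} and Remark \ref{rem:err}. The second claim follows from Markov's inequality, since $\cE(\theta)+J(\theta)\le C\|\zeta\|^2$ by Lemma \ref{lem:local} and \eqref{suma}.

For Theorem \ref{thm:noise}, take $\epsilon_0=0$ and $\eta_k=2/(c_0n)$, where $n=k+k_0$ and $k_0\ge8C_0/c_0^2$. Multiplying the recursion by $n(n-1)$ gives
\[
n(n-1)E_{k+1}\le(n-1)(n-2)E_k+C\sigma^2d .
\]
This telescopes to $(n-1)(n-2)E_k\le k_0^2E_0+Ck\sigma^2d$, which is the stated bound. \qed

\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}

All constants here depend only on $\gamma$ and the structural constants. Fix $i\ne j$ with $\sup_B|\partial_jX_i|\ge\gamma$.

(i) \emph{An iterate of the flow map detects the interaction.} The function $\partial_jX_i$ has size $C$ at $i$ on $U^d$. By \eqref{jet} there are $m\ge1$ and $\gamma_1>0$ with $\|T_{m-1}\partial_jX_i\|\ge\gamma_1$.

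Consider $\cL$ on scalar $m$-jets, and let $C_m$ be the bound in Lemma \ref{lem:jets}. The resolvent
\[
(z-\cL)^{-1}=\sum_{k=0}^m\big((z-\cL_0)^{-1}\cN\big)^k(z-\cL_0)^{-1}
\]
has norm at most $C$ on the boundary of the rectangle $|\operatorname{Re}z|\le C_m+1$, $|\operatorname{Im}z|\le1/\tau$. The function $e^{\tau z}$ maps this rectangle into a compact subset of the open right half-plane, where the logarithm is a uniform limit of polynomials. Cauchy's formula therefore gives constants $n,c_0,\dots,c_n$ such that
\[
\Big\|\cL-\sum_{l=0}^nc_le^{l\tau\cL}\Big\|\le\frac{\gamma_1}2 .
\]
Apply this to the jet of $x_i-x_i^*$, which has norm one. The operator $\cL$ sends it to $T_mX_i$, and $e^{l\tau\cL}$ sends it to $T_m((\Phi^l)_i-x_i^*)$, where $\Phi^l$ is the $l$th iterate. Since $\|T_{m-1}\partial_jF\|\le\|T_mF\|$ for every $F$, some $1\le l\le n$ satisfies $\|T_{m-1}\partial_j(\Phi^l)_i\|\ge\gamma_2>0$. By \eqref{pars},
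\[
|\partial_j(\Phi^l)_i(z)|\ge\gamma_3>0\qquad\text{for some }z\in P(\tfrac b2e^{-nL\tau}).
\]

(ii) \emph{There is a short chain of strong dependences.} The points $z,\Phi(z),\dots,\Phi^{l-1}(z)$ lie in $P(b/2)$. The matrix $D\Phi^l(z)$ is a product of $l$ matrices $D\Phi$ evaluated at these points, each with absolute row and column sums at most $e^{L\tau}$. Expand its $(i,j)$ entry as a sum over chains $i=i_0,\dots,i_l=j$. Chains containing a factor of modulus less than $\gamma_4$ contribute at most $ne^{nL\tau}\gamma_4$ in total. With $\gamma_4=\gamma_3/(2ne^{nL\tau})$, there must be a chain for which
\[
\sup_{P(b/2)}|\partial_{i_k}\Phi_{i_{k-1}}|\ge\gamma_4,\qquad k=1,\dots,l .
\]

(iii) \emph{Strong dependences are visible in the data.} Let $p_\alpha$ be the tensor Legendre polynomials, normalized by $\max_{[-1,1]^d}|p_\alpha|=1$. Put $c_{v\alpha}=\Eb[y_vp_\alpha(x)]$. For vertices $v\ne v'$ let
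\[
F=\Phi_v-\frac12\int_{-1}^1\Phi_v\,dx_{v'} .
\]
This function has size $C$ at $v$ on $\Omega^d$. Moreover, $\Eb[Fp_\alpha]$ equals $c_{v\alpha}$ if $\alpha_{v'}\ge1$, and is zero otherwise.

Suppose $\sup_{P(b/2)}|\partial_{v'}\Phi_v|\ge\gamma_4$. Cauchy's estimate gives $\|F\|_\Omega\ge b\gamma_4/2$. Apply \eqref{mom} and expand the monomials in Legendre polynomials. We obtain constants $m'$ and $\kappa>0$ such that $|c_{v\alpha}|\ge3\kappa$ for some $\alpha$ with $|\alpha|\le m'$ and $\alpha_{v'}\ge1$.

In the other direction, Lemma \ref{lem:local} gives $|F|\le C\omega^{\dist(v,v')}$ on $[-1,1]^d$. So $|c_{v\alpha}|\ge\kappa$ with $\alpha_{v'}\ge1$ implies $\dist(v,v')\le C$.

(iv) \emph{The algorithm.} Estimate all $c_{v\alpha}$ with $|\alpha|\le m'$ by sample means. There are at most $(d+1)^{m'+1}$ of them, and the variables $y_vp_\alpha(x)$ are uniformly sub-Gaussian. With $C\log(d/\beta)$ pairs, all the errors are at most $\kappa$ with probability at least $1-\beta$.

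Put an undirected link between $v$ and $v'$ if the estimate of some $c_{v\alpha}$ with $\alpha_{v'}\ge1$ has modulus at least $2\kappa$. Return the graph joining all vertices connected by at most $n$ links. On the event above, (ii) and (iii) show that it contains $\{i,j\}$. By (iii), its edges join vertices at bounded distance in $\Gamma$, so its degree is bounded. The cost is at most $Cd^C\log(1/\beta)$. \qed

\end{document}
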